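# How Many Products Make a Prior Credible? Near-Tight Limits for Bandit Pricing with Downward-Sloping Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer with no prior about demand can price each product with a bandit algorithm. Since it sells many products, it might instead estimate a prior from its catalog and then price as a Bayesian. We determine when this is possible. Products have independent downward-sloping demand curves drawn from an arbitrary unknown distribution, and only purchase decisions are observed. Each product is sold to $T$ consumers, on a uniform grid with between $T^{1/3}$ and polynomially many prices. Suppose the retailer first tests $M$ products on $n$ consumers each, and let

$$H=\min\{\,n^2,\ \sqrt n\,(\ln M)^{3/2},\ (\ln M)^3\,\}.$$

If $T$ is below $H$ by a polylogarithmic factor, a nonadaptive test yields a policy within $1/T$ of the Bayes-optimal expected profit. If $T$ is above $H$ by such a factor, every test leaves a worst-case loss of order $T^{2/3}$, as if no test had been run. Without downward-sloping demand, and with at least $16T$ prices, the threshold is only $\min\{n,\ln M\}$. If all products launch at once, no catalog size removes a worst-case loss of $T^{1/3}$ per product, and this rate is attained when $\ln M\ge\sqrt T$, both up to logarithmic factors. The guarantees are statistical: our policy is not computationally efficient.

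## 1 Introduction

### 1.1 Overview

Picture a manager who is responsible for millions of products. Misra, Schwartz and Abernethy [2017] argue that she cannot hold credible priors for all of them. They therefore price each product separately with a distribution-free bandit policy, and use economic theory in place of a prior: a consumer who buys at one price would also buy at any lower price.

The size of the catalog also supports the opposite argument. Demand curves have some distribution across products, and each product is a draw from it. A manager who learned that distribution could run the Bayes-optimal experiment on every product. She could also exploit any regularity in the catalog, such as a link between sales at one price and the location of the best price.

Which argument is right depends on the number $M$ of products tested, the number $n$ of consumers per test, and the number $T$ of consumers for whom the resulting policy must work. We find the boundary up to logarithmic factors, assuming nothing about the distribution of demand curves.

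### 1.2 Contributions

All results concern worst-case expected loss against a manager who knows the distribution. They assume independent products, purchase data only, and a uniform grid of $K$ prices with $T^{1/3}\le K\le T^{O(1)}$. Thresholds in this subsection omit logarithmic factors.

First, we show that a learned prior is credible up to the horizon $H$ and no further (Theorem 1). Below $H$ the loss is at most $1/T$. Above $H$ it has the same order as pricing with no data from other products. The requirements are:

| Consumers per test | Products needed |
|---|---|
| $n<\sqrt T$ | no number suffices |
| $\sqrt T\le n\le T$ | $\ln M\approx T^{2/3}/n^{1/3}$ |
| $n\ge T$ | $\ln M\approx T^{1/3}$ |

Thus tests far shorter than the selling horizon can identify the optimal experiment for the whole horizon. On the other hand, a catalog of size polynomial in $T$ cannot improve the worst-case rate. This gives the premise of Misra et al. a formal basis.

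Second, we measure the value of economic theory. With unrestricted demand and $K\ge16T$, the threshold is $\min\{n,\ln M\}$ (Proposition 2). Downward-sloping demand raises it to between the square and the cube of that number.

Third, we treat a catalog that must earn while it learns (Theorem 3). With staggered launches, the loss per product falls from order $T^{2/3}$ to at most $2/T$ as $\ln M$ passes $T^{1/3}$. With a simultaneous launch, it never falls below $T^{1/3}$, and it reaches that rate when $\ln M\ge\sqrt T$.

### 1.3 Related Literature

#### 1.3.1 Literature on Pricing

Robust pricing replaces a prior by minimax regret [Bergemann and Schlag, 2008, Handel and Misra, 2015]. For one product with unrestricted valuations, the regret exponent is $2/3$ [Kleinberg and Leighton, 2003]. That benchmark knows the product's own demand curve. Ours knows only the distribution of curves, so our lower bounds hold against a weaker opponent.

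The closest pricing paper is Bastani et al. [2022]. They learn a Gaussian prior over linear demand models from a sequence of products, and compete with Thompson sampling under the true prior. We allow every prior over downward-sloping curves and compete with the optimal policy.

#### 1.3.2 Literature on Multi-Armed Bandits

Learning a prior from related problems goes back to Robbins [1956]. Kveton et al. [2021] learn parametric bandit priors. Simchowitz et al. [2021] bound the cost of a prior that is wrong in total variation. Yang et al. [2013] identify priors over classifiers from few observations per task.

The closest general result is Kwon et al. [2022], who match moments to approach the optimal policy in a latent bandit. When the support of the prior is unrestricted, their bound is exponential in $T$ and uses moments of order $T$. For pricing, we reduce the exponent to about $T^{1/3}$, show that this is optimal, and determine the trade-off with test length. We know of no earlier result of this kind.

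Several of our tools are borrowed. Estimating a population of coin biases through polynomial moments is studied by Tian et al. [2017] and Vinayak et al. [2019]; our Lemma 3 is a version of a coefficient bound in the latter. Lower bounds from moment-matched priors are standard [Cai and Low, 2011]. Lemma 5 adapts the damped alternating binomial weights used for dual polynomials [Bun and Thaler, 2015]. The square-root gain in test length was suggested by the analogous gain in quantum estimation of distributions [van Apeldoorn, 2021], although our proof is classical. The main new tool is Lemma 2, a sparse polynomial approximation to the profit of every adaptive pricing policy.

## 2 Monopoly Pricing Across Many Products

### 2.1 Model setup and maintained assumptions

Prices lie in $P=\{1/K,2/K,\dots,1\}$, and marginal cost is zero. Consumers have unit demand and stable valuations. A product is therefore described by a nonincreasing function $D:P\to[0,1]$. A consumer offered $p$ buys with probability $D(p)$, independently of other consumers. The firm sees only this decision; we do not use the segment labels of Misra et al. Let $\mathcal D$ be the set of such curves.

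The curves of different products are independent draws from an unknown distribution $\Pi$ on $\mathcal D$, which we call the prior.

Throughout, $L=\lceil\ln T\rceil$ and $T^{1/3}\le K\le T^\gamma$ for a fixed $\gamma\ge2$. We take $T$ larger than a constant depending on $\gamma$. The letters $c,C$ denote positive absolute constants that may change between uses, and $\tilde O(f)$ means at most $fL^C$.

### 2.2 Overview of the benchmarks

A policy $\pi$ chooses each of $T$ prices using the product's earlier prices and sales. Let $V_\pi(D)$ be its expected total profit, and put

$$V_\pi(\Pi)=\int V_\pi\,d\Pi,\qquad V^*(\Pi)=\max_\pi V_\pi(\Pi).$$

The maximum is attained by a deterministic policy.

A firm can always ignore the prior. For a horizon $t\le T$, take a subgrid with spacing of order $t^{-1/3}$. Rounding the best price down to it loses $O(t^{-1/3})$ per consumer, by monotonicity. The MOSS algorithm has regret $O(\sqrt{kt})$ on $k$ arms with rewards in $[0,1]$ [Audibert and Bubeck, 2009]. On the subgrid it therefore earns at least

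$$t\max_p pD(p)-Ct^{2/3}\tag{1}$$

for every $D$. We call this the *prior-free policy*.

### 2.3 Learning the prior from a pilot

A *pilot* draws $M\ge3$ products and makes at most $n\ge1$ offers of each. It may adapt and interleave these offers arbitrarily. It then outputs a policy $\hat\pi$ for a new product. The minimax loss is

$$R(M,n,T)=\inf_{\text{pilots}}\ \sup_\Pi\ \big[V^*(\Pi)-\mathbb E\,V_{\hat\pi}(\Pi)\big].$$

With $\lambda=\min\{n,\ln M\}$, the horizon in the abstract can be written as

$$H=\min\{\lambda^3,\sqrt{n\lambda^3}\}.$$

## 3 Pricing with a moment-matched prior

Write $D(p)=(1-\cos\theta_p)/2$. For a vector $\alpha$ of nonnegative integers indexed by prices, define the Chebyshev monomial

$$\chi_\alpha(D)=\prod_p\cos(\alpha_p\theta_p).$$

Let $|\alpha|_0$ be the number of nonzero entries of $\alpha$, and $|\alpha|_1$ their sum. The policy has parameters $\Lambda$ and $\beta$, set in Appendix A1, and uses the index set

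$$\mathcal A=\{\alpha:\ |\alpha|_0\le\Lambda,\ |\alpha|_1\le\Lambda/\beta\}.$$

1. Divide the pilot products equally among the $\alpha\in\mathcal A$. For a product assigned to $\alpha$, offer each price $p$ to $\alpha_p\lceil1/\beta\rceil$ consumers.
2. Form an unbiased estimate of each moment $\int\chi_\alpha\,d\Pi$, using Lemma 3.
3. Choose a prior $\hat\Pi$ on $\mathcal D$ that minimizes the largest discrepancy from these estimates.
4. Use a Bayes-optimal policy for $\hat\Pi$.

### 3.1 Theoretical performance

**Theorem 1.** *Under the assumptions of Section 2.1, $R(M,n,T)\le CT^{2/3}$ always. Moreover:*

*(a) If $H\ge TL^C$, the moment-matching policy gives $R(M,n,T)\le1/T$.*

*(b) If $H\le T/L^{14}$, then $R(M,n,T)\ge cT^{2/3}$.*

The first statement follows from (1). Appendices A1 and A2 prove the other two, and here we describe the ideas.

For the lower bound, let small variations in demand at $k$ prices encode the location of the best price. Monotonicity limits each variation to about $1/k$, so reading all of them takes about $k^3$ consumers. A manager who knows the code can thus use about $T^{1/3}$ bits. Learning an arbitrary code takes exponentially many products, which explains the term $(\ln M)^3$.

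The other two terms come from codes that short tests cannot see. Tests of length $n$ reveal only moments of degree $n$, and these miss structure at scale $1/n$. About $n^2$ consumers can read that structure. Spreading it over several prices gives the middle term.

The upper bound shows that no other obstruction exists. A policy can sample only a few price ranges heavily. Elsewhere it responds weakly to changes in demand, and monotonicity bounds the total of those changes. Its profit is therefore close to a polynomial in which each term involves few prices.

### 3.2 The value of downward-sloping demand

**Proposition 2.** *Suppose demand may be any function $P\to[0,1]$, and $16T\le K\le T^\gamma$. If $\lambda\ge TL^2$, then $R\le1/T$. If $\lambda\le T/L^2$, then $R\ge T/6$.*

The proof is in Appendix A3. Since $\lambda^2\le H\le\lambda^3$, monotonicity at least squares the horizon over which the same pilot is credible, up to logarithmic factors.

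## 4 Earning while learning across a catalog

Now suppose there is no separate pilot. The firm sells $M$ products to $T$ consumers each. Its loss is $V^*(\Pi)$ minus its expected profit per product.

In a *staggered* launch, products are sold one after another. In a *simultaneous* launch, every product meets its $t$-th consumer in round $t$, and prices may depend on all earlier rounds. Denote the minimax losses by $R_{\rm stag}$ and $R_{\rm sim}$. By (1), both are at most $CT^{2/3}$.

**Theorem 3.** *Under the assumptions of Section 2.1:*

*(a) If $\ln M\le T^{1/3}/L^3$, both losses are at least $cT^{2/3}$.*

*(b) If $\ln M\ge T^{1/3}L^C$, then $R_{\rm stag}\le2/T$ and*

$$R_{\rm sim}=\tilde O\big(T^{1/3}+T^{4/3}/(\ln M)^2\big).$$

*(c) For every $M$, $R_{\rm sim}\ge T^{1/3}/L^4$.*

The floor in (c) comes from partial identification of the prior. For the first $\sqrt T$ rounds or so, even an unlimited catalog may not reveal which price range is worth exploring. Exploring the wrong range wastes about $(\sqrt T)^{2/3}$. Appendix A4 gives the proof.

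## 5 Conclusion and Future Research

In our model, a catalog can replace a prior up to the horizon $H$. Beyond it, a policy that ignores the catalog is minimax optimal up to a constant. Downward-sloping demand moves this boundary by a polynomial factor.

Our results have several limitations. The hard priors are artificial, and structured priors can be much easier to learn. The logarithmic factors are too large for numerical advice, and we give no efficient algorithm. We also do not determine $R_{\rm sim}$ when $\ln M$ lies between $T^{1/3}$ and $\sqrt T$. Future work could close this gap and add consumer segments or substitution between products.

## References

J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. *TQC*, 2021.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

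H. Bastani, D. Simchi-Levi, and R. Zhu. Meta dynamic pricing: Transfer learning across experiments. *Management Science*, 68(3), 2022.

D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3), 2008.

M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 243, 2015.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

B. Handel and K. Misra. Robust new product pricing. *Marketing Science*, 34(6), 2015.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

B. Kveton, M. Konobeev, M. Zaheer, C. Hsu, M. Mladenov, C. Boutilier, and C. Szepesvári. Meta-Thompson sampling. *ICML*, 2021.

J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Tractable optimality in episodic latent MABs. *NeurIPS*, 2022.

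K. Misra, E. Schwartz, and J. Abernethy. Dynamic online pricing with incomplete information using multi-armed bandit experiments. Working paper, 2017.

H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.

M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

L. Yang, S. Hanneke, and J. Carbonell. A theory of transfer learning with applications to active learning. *Machine Learning*, 90, 2013.

## Appendix A1: Performance of the moment-matching policy

### Preliminaries

Notation introduced in this appendix is local to it. Fix real numbers $s,m$ with

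$$T^{1/3}\le s\le m\le T,\qquad ms^3\ge T^2,\tag{2}$$

and put $\beta=\sqrt{s/m}$. Since $ms\ge\sqrt{ms^3}\ge T$, we have

$$T/s^2\le s,\qquad \beta T/s\le s,\qquad \beta^2T\le s^2.\tag{3}$$

We use a classical sampling formula. Let $\operatorname{sinc}\xi=\sin(\pi\xi)/(\pi\xi)$, and define

$$\phi(\xi)=\operatorname{sinc}(\xi)\operatorname{sinc}(\xi/2),\qquad S(\xi)=\sum_{j\in\mathbb Z}|\phi(\xi-j)|.$$

**Lemma 1.** *For complex $\xi$,*

$$\sum_j\phi(\xi-j)=1,\qquad S(\xi)\le Ce^{C|\operatorname{Im}\xi|},\qquad S(\xi)\le e^{C|\xi|}.$$

*For real $\xi$ and $\tau\ge1$, there is a complex measure $\epsilon_\xi$ on the lines $\operatorname{Im}\zeta=\pm\tau$, of total variation at most $e^{-\tau}$, such that*

$$\sum_j\phi(\xi-j)f(j)=f(\xi)-\int f\,d\epsilon_\xi$$

*for every $f$ that is bounded and analytic on the strip $|\operatorname{Im}\zeta|\le\tau$.*

*Proof.* The last claim is trivial for integer $\xi$. Otherwise, apply the residue theorem on the strip to

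$$f(\zeta)\,\frac{\sin(\pi\xi)\operatorname{sinc}((\zeta-\xi)/2)}{(\zeta-\xi)\sin(\pi\zeta)}.$$

The residues are $f(\xi)$ and $-\phi(\xi-j)f(j)$. On the two lines, the kernel has modulus at most $1/(\pi|\zeta-\xi|^2\sinh(\pi\tau/2))$. The total variation is therefore at most $1/(\pi\tau\sinh(\pi\tau/2))\le e^{-\tau}$.

Taking $f=1$ and $\tau\to\infty$ gives the first identity for real $\xi$, and hence for all $\xi$.

The bound $|\phi(\xi)|\le Ce^{C|\operatorname{Im}\xi|}/(1+|\xi|^2)$ gives the first estimate on $S$, and the second for $|\xi|\ge1$. By Cauchy's estimates, it also gives $\sum_j|\phi'(\xi-j)|\le C$ for $|\xi|\le1$. Since $S(0)=1$, we get $S(\xi)\le1+C|\xi|$ there. ∎

### Approximating the profit of every policy

**Lemma 2.** *Under (2), there is $\Lambda=\tilde O(s)$ with the following property. For every deterministic policy $\pi$ with horizon at most $T$, there are coefficients with $\sum_{\alpha\in\mathcal A}|c_\alpha|\le e^\Lambda$ and*

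$$\sup_{D\in\mathcal D}\Big|V_\pi(D)-\sum_{\alpha\in\mathcal A}c_\alpha\chi_\alpha(D)\Big|\le T^{-2}.$$

*Proof.*

**Step 1: Write demand as a sum of squares.** Define

$$u(x)=\frac{x}{\sqrt{\beta^2+x}},\qquad g(x)=\frac{\beta^2x}{\beta^2+x}.$$

Then $u(x)^2+g(x)=x$. On $[0,1]$ both functions increase from zero, with $u\le1$ and $g\le\beta^2$.

Let $K'$ be the power of two in $(K,2K]$. Put $D_0=1$, $D_k=D(k/K)$ for $1\le k\le K$, and $D_k=0$ for $k>K$. The dyadic intervals $[i,j)\subseteq[0,K')$ form $\ell=O(\ln K)$ levels. A *node* $I$ is such an interval together with a sign. For a positive node, set

$$y_I=u(D_i)-u(D_j),\qquad x_I=g(D_i)-g(D_j).$$

For a negative node, set

$$y_I=u(1-D_j)-u(1-D_i),\qquad x_I=g(1-D_j)-g(1-D_i).$$

For $D\in\mathcal D$ these numbers are nonnegative. Telescoping on each level gives

$$\sum_Iy_I\le2\ell,\qquad\sum_Ix_I\le2\ell\beta^2.\tag{4}$$

This is the only consequence of monotonicity that we need.

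Price $k/K$ *uses* the positive nodes in the dyadic decomposition of $[k,K')$ and the negative nodes in that of $[0,k)$. There are at most $\ell$ of each. The expression $(\sum y_I)^2+\sum x_I$ equals $D_k$ when summed over the former, and $1-D_k$ when summed over the latter.

**Step 2: Simulate the policy.** Give each node *copies* $v=(I,r)$, with capacities $t_v=2^r\le T$. The $i$-th use of a node is served by the copy with $2^r\le i<2^{r+1}$. A copy is used at most $t_v$ times. In any run,

$$\sum_{v\text{ used}}t_v\le4\ell T.\tag{5}$$

Give each copy two free variables $y_v,w_v$. List all variables as $z=(z_e)$, and let $t_e$ be the capacity of the corresponding copy.

For real $z$, simulate $\pi$ as follows, with $\tau=L^2$. In each round, compute

$$A^\pm=\Big(\sum y_v\Big)^2+\sum w_v^2$$

over the positive or negative copies serving the chosen price. Start independent exponential clocks with rates $A^+$ and $A^-$. Record a purchase if the positive clock rings first, and a refusal if the negative one does. If neither rings by time $\tau$, abort with profit zero.

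Let $F(z)\in[0,T]$ be the expected profit. Let $z(D)$ be the point with $y_v=y_I$ and $w_v=\sqrt{x_I}$ for every copy $v$ of $I$. Then

$$|F(z(D))-V_\pi(D)|\le T^2e^{-\tau}\le T^{-3}.$$

The two outcomes of a round have weights $A^\pm\int_0^\tau e^{-\xi(A^++A^-)}d\xi$. Thus $F$ extends to an entire function that is even in each $w_v$.

For complex $z$, let $\rho$ be the sum of the moduli of all the squares in $A^++A^-$. Put $\eta=\rho-\operatorname{Re}(A^++A^-)$. Since $|\zeta^2|-\operatorname{Re}\zeta^2=2(\operatorname{Im}\zeta)^2$,

$$0\le\eta\le2\ell\sum_{e\text{ used in the round}}(\operatorname{Im}z_e)^2.$$

The moduli of the two weights sum to at most $\rho\int_0^\tau e^{-\xi(\rho-\eta)}d\xi\le e^{\tau\eta}$. Induction over the tree of outcomes gives

$$|F(z)|\le T\exp\Big(2\ell\tau\sum_et_e(\operatorname{Im}z_e)^2\Big).\tag{6}$$

**Step 3: Interpolate.** Put $h_e=(2\ell\tau^3t_e)^{-1/2}$, so that $1/h_e=\tilde O(\sqrt{t_e})$. Define

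$$G(z)=\sum_{j}F\big((h_ej_e)_e\big)\prod_e\phi(z_e/h_e-j_e),$$

where $j$ ranges over integer vectors. The series converges absolutely and locally uniformly. Hence $G$ is entire and even in each $w_v$, so it is an entire function of the $y_v$ and $w_v^2$.

For real $z$, apply Lemma 1 in every coordinate and expand the product. By (6), the term with error measures in a set $U$ of coordinates has modulus at most $Te^{(1-\tau)|U|}$. There are polynomially many coordinates and $\tau=L^2$. Summing over nonempty $U$ gives $|G(z)-F(z)|\le T^{-3}$.

Now fix the random numbers of the simulation. It becomes a decision tree that reads $j_e$ only when the corresponding copy is first used. Unread coordinates sum out, because $\sum_j\phi(\xi-j)=1$. Therefore $G$ is an average, over the random numbers, of sums

$$\sum_{\text{leaves}}(\text{profit at the leaf})\prod_{e\text{ read}}\phi(z_e/h_e-j_e).\tag{7}$$

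Induction over the tree gives, for all complex $z$,

$$|G(z)|\le T\sup_{\text{runs}}\prod_{e\text{ read}}S(z_e/h_e).\tag{8}$$

**Step 4: Bound the growth.** Call $y_v$ *heavy* if $t_v>s^2$. Call all other variables, including every $w_v$, *light*. By (5) and (3), a run reads at most $4\ell T/s^2=\tilde O(s)$ heavy variables, and these satisfy $\sum\sqrt{t_v}\le4\ell T/s$.

Let $G(\zeta;D)$ be the value of $G$ when

- each heavy $y_v$ equals $y_I$,
- each light $y_v$ equals $\zeta y_I$, and
- each $w_v^2$ equals $\zeta x_I$.

This function is entire in $\zeta$, and $G(1;D)=G(z(D))$. We claim that $|G(\zeta;D)|\le e^\Gamma$, for some integer $\Gamma=\tilde O(s)$ with $\Gamma\ge L^2$, in each of two situations.

*(i) $D\in\mathcal D$ and $|\zeta|\le e$.* Use (8). Heavy variables are real, so each contributes a constant factor. For light variables use $S(\xi)\le e^{C|\xi|}$. Each node has $O(L)$ copies, so by (4) the light $y_v$ contribute $\exp(\tilde O(s))$. For the $w_v$, Cauchy–Schwarz with (3)–(5) gives

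$$\sum_{v\text{ used}}\sqrt{t_vx_I}=\tilde O\big(\sqrt{T\beta^2}\big)=\tilde O(s).$$

*(ii) $|\zeta|\le T^{-4}$, and every $D(p)$ lies in the complex ellipse*

$$E=\{(1-\cos\theta)/2:\ |\operatorname{Im}\theta|\le\beta\}.$$

This ellipse is invariant under $x\mapsto1-x$. Its points are $x=\sigma^2$ with $\sigma=\sin(\theta/2)$, where $|\sigma|\le2$ and $|\operatorname{Im}\sigma|\le0.6\beta$. On that strip, $\operatorname{Re}(\beta^2+\sigma^2)\ge c(\beta^2+|\sigma|^2)$. Hence $u$ and $g$ are analytic and bounded on $E$, and

$$\Big|\frac{du}{d\sigma}\Big|=\frac{|\sigma(2\beta^2+\sigma^2)|}{|\beta^2+\sigma^2|^{3/2}}\le C.$$

Since $u$ is real for real $\sigma$, we get $|\operatorname{Im}y_I|\le C\beta$. The heavy variables thus contribute $\exp(\tilde O(s+\beta T/s))=\exp(\tilde O(s))$ to (8). A run reads at most $4\ell T$ light variables, each with $|z_e|/h_e=\tilde O(T^{-3/2})$. Together they contribute at most a constant.

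**Step 5: Truncate.** Write $G(\zeta;D)=\sum_d\zeta^dG_d(D)$, and let $Q=\sum_{d\le2\Gamma}G_d$. By (i) and Cauchy's estimate, $|G_d|\le e^{\Gamma-d}$ on $\mathcal D$. Hence $|Q-G(1;\cdot)|\le T^{-3}$ there. By (ii), $Q$ is analytic on $E^K$, with modulus at most $\exp(\tilde O(s))$.

Expand $Q=\sum_\alpha c_\alpha\chi_\alpha$ as a cosine series in $\theta$. Shifting contours gives

$$|c_\alpha|\le2^{|\alpha|_0}\exp\big(\tilde O(s)-\beta|\alpha|_1\big).$$

Each $G_d$ is a finite sum of monomials of degree $d$ in the $y_I$ and $x_I$, multiplied by Taylor coefficients of $G$ in the light variables. By (7), each such coefficient is an average of uniformly convergent sums whose terms depend on at most $4\ell T/s^2$ heavy variables. Each node depends on at most two prices. Thus every term depends on at most

$$\Gamma'=4\Gamma+\lceil8\ell T/s^2\rceil=\tilde O(s)$$

prices. If $|\alpha|_0>\Gamma'$, every term is constant in some $\theta_p$ with $\alpha_p\ne0$, so $c_\alpha=0$.

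Finally,

$$\sum_{|\alpha|_0\le\Gamma'}2^{|\alpha|_0}e^{-\beta|\alpha|_1/2}\le(1+4K/\beta)^{\Gamma'}=\exp(\tilde O(s)).$$

So $\sum_\alpha|c_\alpha|e^{\beta|\alpha|_1/2}\le e^{\Gamma''}$ for some integer $\Gamma''=\tilde O(s)$ with $\Gamma''\ge\Gamma'$. Take $\Lambda=4\Gamma''$. The terms with $|\alpha|_1>\Lambda/\beta$ total at most $e^{-\Gamma''}\le T^{-3}$. The four approximation errors sum to less than $T^{-2}$. ∎

### Estimating the moments

**Lemma 3.** *Let $1\le a\le k$ be integers. There are numbers $b_0,\dots,b_k$ with $|b_j|\le(2k+1)e^{a^2/k}$ such that $\mathbb E\,b_X=\cos(a\theta)$ whenever $X\sim\mathrm{Bin}(k,\sin^2(\theta/2))$.*

*Proof.* Write $(1+z)^{k+a}(1-z)^{k-a}=\sum_l\kappa_lz^l$, and put $x=\sin^2(\theta/2)$. Taking the real part of $(e^{i\theta/2})^{k+a}(e^{-i\theta/2})^{k-a}$ gives

$$\cos(a\theta)=\sum_j(-1)^j\kappa_{2j}\,x^j(1-x)^{k-j}.$$

So we take $b_j=(-1)^j\kappa_{2j}/\binom kj$.

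The number $\kappa_l$ is the $l$-th elementary symmetric polynomial evaluated at any vector in $\{\pm1\}^{2k}$ with $k-a$ minus signs. That polynomial has mean square $\binom{2k}{l}$ over the cube. Hence

$$\kappa_l^2\le\binom{2k}{l}\frac{4^k}{\binom{2k}{k-a}}\le\binom{2k}{l}(2k+1)e^{2a^2/k},$$

by the standard entropy bound for binomial coefficients. Vandermonde's identity and log-concavity give $\binom{2k}{2j}\le(k+1)\binom kj^2$. The bound on $b_j$ follows. ∎

**Proof of Theorem 1(a).** For a large absolute constant $C'$, put

$$s=\min\{T,\lambda/L^{C'}\},\qquad m=\min\{T,n/L^{C'}\}.$$

If $H\ge TL^{3C'}$, then (2) holds. Take $\Lambda$ from Lemma 2. Each pilot product receives at most $2\Lambda/\beta^2=\tilde O(m)$ offers, which is at most $n$ when $C'$ is large.

For a product assigned to $\alpha$, multiply the estimates of Lemma 3 over the prices in the support of $\alpha$. The result is unbiased for $\chi_\alpha(D)$. With $k_p=\alpha_p\lceil1/\beta\rceil$, we have $\sum_p\alpha_p^2/k_p\le\Lambda$. The estimate therefore has modulus at most $\exp(\tilde O(s))$. Also

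$$|\mathcal A|\le(1+K\Lambda/\beta)^\Lambda=\exp(\tilde O(s)).$$

Average the estimates over the products assigned to each $\alpha$. The expected largest error is at most the sum of the standard deviations, which is $\exp(\tilde O(s))/\sqrt M$. Since $\ln M\ge sL^{C'}$, this is at most $e^{-\Lambda}T^{-2}$ for large $C'$.

The true prior is a candidate when $\hat\Pi$ is chosen. So the moments of $\hat\Pi$ and $\Pi$ differ by at most twice the largest error. Lemma 2 now gives

$$\mathbb E\max_\pi|V_\pi(\hat\Pi)-V_\pi(\Pi)|\le4T^{-2}.$$

A policy optimal for $\hat\Pi$ loses at most $8T^{-2}\le1/T$. The same argument applies to any horizon shorter than $T$. ∎

## Appendix A2: Limits of every pilot

### Preliminaries

We specify curves at a set of *active* prices in $[1/2,1]$. At any other price, demand equals demand at the next higher active price, or zero if there is none. An inactive offer can be replaced by an active one without losing profit or information. We therefore assume that only active prices are offered.

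The *base* demand at an active price $r$ is $1/(4r)$, which gives profit $1/4$. Base demands at active prices $r<r'$ differ by at least $(r'-r)/4$.

The next lemma is the standard argument of Auer et al. [2002].

**Lemma 4.** *Consider $N\ge50$ disjoint sets of prices, called locations, and a horizon $t$. Put $\varepsilon=\sqrt{N/t}/50$. Suppose a curve is obtained from a reference curve by raising demand by at most $5\varepsilon$ at one location $B$, with all demands at active prices in $[1/5,4/5]$. If $B$ is uniform and independent of the reference curve and the policy, the expected number of offers at $B$ is at most $t/5$.*

*Proof.* Let $n_j$ be the expected number of offers at location $j$ under the reference curve. The divergence between the reference transcript and the transcript with $B=j$ is at most $157\varepsilon^2n_j$. By Pinsker's inequality, the expected count when $B=j$ is at most $n_j+9t\varepsilon\sqrt{n_j}$. Since $\sum_jn_j\le t$, the average over $j$ is at most $t/N+9t\varepsilon\sqrt{t/N}\le t/5$. ∎

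**Lemma 5.** *For every integer $d$ with $6L\le d\le T$, there is a random integer $J\in[-d,d]$ such that*

$$\mathbb E[(-1)^JJ^l]=0\quad(0\le l\le d),\qquad\Pr(|J|>50L)\le T^{-4}.$$

*Proof.* Let $a$ be the largest odd integer not exceeding $d/(6L)$, so that $a\ge d/(18L)$. The function $U(\xi)=\sin(a\arcsin\xi)/(a\xi)$ is a polynomial of degree $a-1$, with $U(0)=1$. Set

$$\Pr(J=j)\propto\binom{2d}{d+j}U(j/d)^{6L}.$$

The alternating binomial sum annihilates polynomials of degree below $2d$. Since $U^{6L}$ has degree below $d$, this gives the moment identities.

For $|j|>50L$ we have $|U(j/d)|\le18L/|j|\le1/e$. The total weight of these $j$, relative to the weight at zero, is at most $2de^{-6L}\le T^{-4}$. ∎

### Proof of Theorem 1(b)

Let $N=2^b$ be the largest power of two not exceeding $T^{1/3}/100$. Put $\varepsilon=\sqrt{N/T}/50$, so that $\varepsilon T\asymp T^{2/3}$.

Choose $N$ *candidate* prices in $[1/2,0.7]$, at least $1/(10N)$ apart, and label them by $\{0,1\}^b$. One candidate $B$ has profit $1/4+\varepsilon$, and the others have base demand.

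Choose $\kappa\le N$ *key* prices in $[0.8,1]$, at least $1/(10\kappa)$ apart. Key $i$ has base demand plus $x_i$, where $|x_i|\le w:=1/(100\kappa)$. The grid is fine enough for these choices, and every resulting curve is nonincreasing.

In each of two cases, we draw the prior at random and establish three facts.

1. A manager who knows the prior earns $T/4+(1-o(1))\varepsilon T$.
2. $\mathbb E\max_i(x_i)_+=o(\varepsilon)$.
3. Up to total variation $0.01+o(1)$, the new product's $B$ is uniform and independent of its keys and of the pilot.

By facts 2 and 3 and Lemma 4, the policy output by any pilot earns at most $T/4+(0.21+o(1))\varepsilon T$ on average. Fact 1 then shows that some prior gives loss at least $\varepsilon T/2$.

**Case 1: $\ln M\le T^{1/3}/L^3$.** Take $\kappa=\lfloor T^{1/3}/L^2\rfloor$, so that $2^\kappa\ge100M$. Draw a uniformly random function $f:\{0,-w\}^\kappa\to\{0,1\}^b$. Under the prior $\Pi_f$, the vector $x$ is uniform on $\{0,-w\}^\kappa$ and $B=f(x)$. Fact 2 is immediate.

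The informed manager offers each key $\lceil L^2/w^2\rceil$ times, recovers $x$ with probability $1-o(1)$, and then offers $B$. Reading the keys takes $O(\kappa^3L^2)=o(T)$ rounds. It earns at most $O(\kappa^2L^2)=o(\varepsilon T)$ less than base profit. This proves fact 1.

Even if all pilot curves are revealed, they expose at most $M$ entries of $f$. With probability at least $0.99$, the new product's entry is not among them. This proves fact 3.

**Case 2: $\ln M>T^{1/3}/L^3$.** The hypothesis $H\le T/L^{14}$ now implies

$$\lambda^2\le\sqrt{n\lambda^3}\le T/L^{14},\qquad n\le T/L^{19}.\tag{9}$$

For the second inequality, treat $\lambda=n$ and $\lambda=\ln M$ separately. Put

$$\mu=L^2\max\{\lambda,T^{1/3}\},\qquad k=2\lceil\sqrt{n/\mu}\rceil,\qquad d=\lceil\mu/k\rceil,\qquad\kappa=kb.$$

These choices and (9) give

$$\kappa\le N,\qquad L^2\le d\le T,\qquad\mu\le kd\le2\mu,\qquad k^3d\ge4n,\qquad L^5k\mu^2=o(T).$$

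Let $x_i=hJ_i$, where $h=w/d$ and the $J_i$ are independent draws from Lemma 5. Divide the keys into $b$ groups of $k$. Draw a uniform secret $\sigma\in\{0,1\}^b$. Under $\Pi_\sigma$, bit $g$ of $B$ is

$$B_g=\sigma_g+\sum_{i\in\text{group }g}J_i\pmod2.$$

Since $b\asymp L$, we have

$$\mathbb E\max_i|x_i|\le50Lh+\kappa T^{-4}=O(1/\mu)=o(\varepsilon).$$

This proves fact 2. The informed manager recovers every $J_i$ with probability $1-o(1)$ using $\lceil L^2/h^2\rceil$ offers per key. This takes $O(L^5k\mu^2)=o(T)$ rounds, each with expected profit $1/4-o(\varepsilon)$ or more. Fact 1 follows.

For fact 3, let $\Pi_0$ be the prior under which $B$ is uniform and independent of the keys. We first compare $\Pi_\sigma$ with $\Pi_0$ under any adaptive test of one product with at most $n$ offers.

Under $\Pi_0$, generate the outcomes at each key in advance, on a separate tape. Define

$$r_{i,j}=\mathbb E[(-1)^{J_i}\mid\text{first }j\text{ entries of tape }i].$$

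Suppose $j\le2n/k$, and let $a\in[1/4,1/2]$ be the base demand of the key. Relative to independent Bernoulli$(a)$ outcomes $Y_1,\dots,Y_j$, the likelihood of the tape given $x_i$ is

$$\prod_{t\le j}\Big(1+\frac{x_i(Y_t-a)}{a(1-a)}\Big).$$

Multiply by $(-1)^{J_i}$ and average over $J_i$. The $L^1$ norm of the result is $\mathbb E|r_{i,j}|$. Terms of degree at most $d$ vanish by Lemma 5. Orthogonality and Cauchy–Schwarz then give

$$(\mathbb E|r_{i,j}|)^2\le\sum_{l>d}\binom jl(6w^2)^l\le\sum_{l>d}\Big(\frac{6ejw^2}{d}\Big)^l\le e^{-6d}.$$

The last step uses $jw^2/d\le2\cdot10^{-4}\,n/(k^3d)\le10^{-4}/2$. Also, $r_{i,j}=0$ whenever $j\le d$. The variables $Z_i=\sum_{j\le2n/k}|r_{i,j}|$ are independent and satisfy $\mathbb EZ_i\le e^{-2d}/4$.

Consider a transcript with $n_i$ offers at key $i$. Under $\Pi_0$ its likelihood factorizes, so $B,J_1,\dots,J_\kappa$ are independent given the transcript. The density of $\Pi_\sigma$ relative to $\Pi_0$ is

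$$\prod_g\Big(1+(-1)^{B_g+\sigma_g}\prod_{i\in g}(-1)^{J_i}\Big).$$

The likelihood ratio $\mathrm{LR}$ of the transcript is the conditional expectation of this density. Hence

$$|\mathrm{LR}-1|\le N\sum_g\prod_{i\in g}|r_{i,n_i}|.\tag{10}$$

In each group, at least $k/2$ keys have $n_i\le2n/k$. Sum over the possible sets of $k/2$ such keys, and bound the other factors by one. This gives

$$\mathbb E|\mathrm{LR}-1|\le Nb\,2^k(e^{-2d}/4)^{k/2}\le Te^{-\mu}.$$

If $\lambda=\ln M$, the right side is $o(1/M)$. If $\lambda=n$, then $k=2$ and $d>n$, so (10) vanishes.

Now replace $\Pi_\sigma$ by $\Pi_0$ for one pilot product at a time. At each replacement, the rest of the pilot acts as a randomized adaptive test of that product. The whole pilot is therefore within total variation $o(1)$ of a pilot run under $\Pi_0$, which is independent of $\sigma$. Because $\sigma$ is uniform, fact 3 follows. ∎

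## Appendix A3: Proof of Proposition 2

The profit of a deterministic policy is a combination of at most $2^T$ probabilities, with coefficients at most $T$. Each is the probability of an outcome sequence under a fixed price sequence. There are $(2K)^T$ such probabilities in all.

If $\lambda\ge TL^2$, divide the pilot products equally among the price sequences. The expected largest estimation error is at most $2^{-T}T^{-3}$. Fitting a prior as in Appendix A1 gives loss at most $1/T$.

For the lower bound, take $N=2^b\in[4T,8T]$ candidates above $1/2$. Demand is one at a candidate $B$ and zero at the others. Place keys at prices at most $1/16$, and let their demands be independent uniform bits. All remaining demands are zero.

- If $\ln M\le T/L^2$, use $\lceil\log_2(100M)\rceil$ keys, and let $B$ be a random function of them, as in Case 1.
- If $n\le T/L^2$, use $b$ groups of $n+1$ keys, and let $B$ be their parities shifted by a uniform secret. Every test leaves a key unread in each group. By (10), the pilot is then independent of the secret.

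In both cases there are $o(T)$ keys, so the informed manager earns at least $(1/2-o(1))T$. The pilot's policy ever offers $B$ with probability at most $T/N+0.01\le0.26$. It therefore earns at most $T/16+0.26T$. The difference exceeds $T/6$. ∎

## Appendix A4: Proof of Theorem 3

### Parts (a) and (b)

For (a), fix a product and reveal the curves of all the others. The firm's algorithm becomes a randomized policy for that product. Case 1 of Appendix A2 applies. Average the resulting bound over products.

For (b), use $M'=\lfloor M/T^2\rfloor$ products as a pilot. Forfeiting all their profit costs at most $1/T$ per catalog product, and $\ln M'\ge(\ln M)/2$. With staggered launches, sell these products first and apply Theorem 1(a) with $n=T$.

With a simultaneous launch, take

$$n=\big\lceil L^{C'}\big(\sqrt T+T^2/(\ln M)^3\big)\big\rceil.$$

For a large enough $C'$, Theorem 1(a) applies to $(M',n)$. For a large enough constant in the hypothesis, $n<T$.

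During the first $n$ rounds, run the prior-free policy on the other products. Then restart each with the policy optimal for $\hat\Pi$ and horizon $T-n$. Let $v^*=\mathbb E\max_ppD(p)$, and let subscripts denote horizons. By (1), each such product earns at least

$$nv^*-Cn^{2/3}+V^*_{T-n}(\Pi)-1/T.$$

Since $V_T^*(\Pi)\le V^*_{T-n}(\Pi)+nv^*$, the loss is $O(n^{2/3})$, as claimed. ∎

### Part (c)

**The two priors.** Put

$$n=\lfloor\sqrt T/L^5\rfloor,\qquad N=\lfloor n^{1/3}/100\rfloor,\qquad\Delta=\sqrt{N/n}/50,\qquad g=n\Delta L^6/T.$$

Then $n\Delta\asymp n^{2/3}$ and $g=T^{-2/3+o(1)}$.

Take $4N$ active prices, at least $1/(10N)$ apart, and pair them into $2N$ locations. Split these into two *regions* of $N$ locations. Region $e\in\{1,2\}$ has a uniformly random special location $B_e$ and a sign $S_e$.

Draw $J$ from Lemma 5 with $d=n$, and put $x=J/(10n)$. Demand at an active price $r$ is $(1+x)v(r)/r$. Here $v=1/4$ at ordinary locations, and $v=1/4+\Delta\pm gS_e$ at the two prices of $B_e$. These curves are nonincreasing.

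Under $\Pi_e$, set $S_e=(-1)^J$ and let the other sign be uniform. Under $\Pi_0$, both signs are uniform. All other draws are independent.

The likelihood of $n$ outcomes has the form $A(J)+S_eA'(J)$, where $A$ and $A'$ are polynomials of degree at most $n$ that depend on the remaining parameters. By Lemma 5, the second term has mean zero under both $\Pi_e$ and $\Pi_0$. Thus the catalog's first $n$ rounds, jointly with all special locations, have the same law under the three priors.

Fix a catalog algorithm and a product. Under $\Pi_e$, the algorithm induces a randomized policy $\pi$ for that product. Let $X_e$ be its expected number of ordinary offers in region $e$. Let $Y_e$ be its expected number of ordinary offers in the other region during the first $n$ rounds. Applying Lemma 4 to each region under $\Pi_0$ gives

$$Y_1+Y_2\ge3n/5.$$

We will show that

$$V^*(\Pi_e)-V_\pi(\Pi_e)\ge\Delta Y_e-o(n\Delta).\tag{11}$$

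Averaging over $e$ and over products then gives $R_{\rm sim}\ge cn^{2/3}\ge T^{1/3}/L^4$.

**Accounting.** Define the *cost* of a policy as $W=\mathbb E\sum_t(\max v-v(p_t))$. Except with probability $T^{-4}$, we have $|x|\le5L/n$. Regret against the product's best price is therefore $(1+O(L/n))W+O(T^{-3})$. Also $W(\pi)\ge\Delta(X_e+Y_e)$.

A manager who knows $e$ has three routines. By Hoeffding's inequality and Lemma 5, each fails with probability $O(T^{-4})$.

- *Test.* Decide whether a location is special with $\lceil L^2/\Delta^2\rceil$ offers. This costs $o(n\Delta)$.
- *Search.* Test every location in region $e$. This costs $O(n\Delta L^2)$.
- *Finish.* Given $B_e$, make $n^2L^2$ offers there to recover $J$, which is possible because $g=o(1/n)$. Then offer the better price at $B_e$ for the remaining rounds. This costs $O(gn^2L^2)=o(n\Delta)$.

Search followed by Finish costs $O(n\Delta L^2)$. So (11) holds if $W(\pi)>n\Delta L^3$. Assume from now on that $W(\pi)\le n\Delta L^3$.

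**The policy must find $B_e$.** Put $n'=nL^6$. Let the *guess* of $\pi$ be the most frequent location among its first $n'$ offers in region $e$. We show that, with probability $1-O(L^{-3})$, this guess is defined and correct.

Let $\mathcal E$ be the event that $\pi$ makes fewer than $n'$ offers in region $e$. On $\mathcal E$, it makes at least $T/2$ offers in the other region. Each of these costs at least $2g$ under at least one value of that region's sign. Flipping the sign changes the transcript by $O(g\sqrt T)$ in total variation. Hence

$$W(\pi)\ge\frac{gT}{2}\big(\Pr(\mathcal E)-O(g\sqrt T)\big),$$

and $\Pr(\mathcal E)=O(L^{-3})$.

Outside $\mathcal E$, a wrong guess requires at least $n'/2$ ordinary offers. By Markov's inequality, this has probability at most $2W(\pi)/(\Delta n')=O(L^{-3})$.

**The informed manager skips the other region.** She draws a fictitious $J'$, together with a fictitious special location and sign for the other region. She then runs $\pi$ internally. When $\pi$ requests a price in the other region, she simulates the outcome from the fictitious parameters and makes no real offer. When it requests a price in region $e$, she makes that offer and reports the real outcome. She stops after $n'$ real offers or $T$ internal rounds.

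This would be an exact run of $\pi$ under $\Pi_e$ if the real outcomes came from the curve with parameters $B_e$, $J'$ and sign $(-1)^{J'}$. Except with probability $2T^{-4}$, their purchase probabilities differ from that curve by $O(L/n)$. The run, jointly with $B_e$, is therefore within total variation

$$O(\sqrt{n'}\,L/n)=T^{-1/4+o(1)}$$

of an exact run.

It follows that she makes at most $X_e+o(n)$ ordinary offers in expectation. Her cost so far is at most $\Delta X_e+o(n\Delta)$, and her guess is correct with probability $1-O(L^{-3})$.

She now applies Test to the guess. If the guess is undefined or rejected, she runs Search, at expected cost $O(L^{-3})\cdot O(n\Delta L^2)=o(n\Delta)$. She then runs Finish. All sampling stages fit within $T$ rounds.

Her total cost is at most $\Delta X_e+o(n\Delta)$, whereas $W(\pi)\ge\Delta(X_e+Y_e)$. This proves (11). ∎
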